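# Upper and lower rates for non-smooth convex games with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra-gradient, with or without player sampling, solves non-smooth convex $n$-player games with Nash error $O(1/\sqrt T)$ per player after $T$ subgradient queries per player. We ask how far this rate can be improved. When each player controls $d$ parameters and subgradients are exact, we construct a method with error $O(\sqrt d\,\log^2 T/T)$, for any number of players and with no smoothness assumption. For zero-respecting methods with equiprobable player sampling, we prove the lower bound $\Omega(\min\{1/\sqrt T,\sqrt d/T\})$, which is tight up to logarithms for all $d$ and $T$. For arbitrary algorithms that run in $T$ rounds, any positive noise level forces error $\Omega(1/T)$ in large games. If the game is only monotone, such algorithms cannot beat $1/\sqrt T$, even with scalar players and exact gradients.

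---

Jelassi et al. (2020) measure the cost of solving a game by counting single-player gradient evaluations. In their games, each loss is convex in its owner's parameters and concave in those of the opponents, and the sum of the losses is convex. Their rate for non-smooth losses is $1/\sqrt T$, where $T$ is the number of evaluations per player. Faster rates appear only under smoothness.

The rate $1/\sqrt T$ is optimal when a single player has more than $T$ parameters, because that player may face a hard minimization problem. Massive games are large for a different reason: they have many players, each of whom may control very few parameters. Cutting-plane methods do not help here, since the joint dimension far exceeds $T$. One would therefore expect $1/\sqrt T$ to remain optimal. We show that this expectation is correct for monotone games and wrong for the games above.

- We prove that in a convex game, secant slopes depend on the opponents in an almost Lipschitz way. The error is controlled by the curvature that each player can observe in its own loss (Proposition 1). An extra-gradient method that probes this curvature (§3.2) converges at rate $\tilde O(\sqrt d/T)$, uniformly in the number of players (Theorem 1).
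- We prove a matching lower bound, including the dependence on $d$, for a class that contains our method and extra-gradient with random player sampling (Theorem 2). We also prove lower bounds for unrestricted algorithms (Theorem 3).
- We show that concavity in the opponents' parameters is essential. Without it, no $T$-round algorithm beats $1/\sqrt T$, even in monotone games with scalar players (Theorem 4).

**Table 1.** Nash error per player, up to numerical constants. Each player has at most $d$ parameters, a domain of diameter $D$, subgradients bounded by $G$, and noise level $\sigma$. Lower bounds hold for $n$ large enough.

| Games | Method | Rate |
|---|---|---|
| Convex | Full or player-sampled extra-gradient (known) | $\le D(G+\sigma)/\sqrt T$ |
| Convex | **Algorithm 1** | $\le D\sqrt d\,\log^2T\,(G/T+\sigma/\sqrt T)$ |
| Convex, $\sigma=0$ | Any zero-respecting sampling method | $\ge GD\min\{1/\sqrt T,\sqrt d/T\}$ |
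| Convex, $d=1$, $0<\sigma\le G\sqrt T$ | Any $T$-round algorithm | $\ge D(G/T+\sigma/\sqrt T)$ |
| Monotone, $d=1$, $\sigma=0$ | Any $T$-round algorithm | $\ge GD/\sqrt T$ |

## 2. Related work

**Non-smooth convex games.** This class of games was studied by Nemirovski et al. (2010) and, under the name *socially concave*, by Even-Dar et al. (2009). No-regret learning and stochastic mirror-prox (Juditsky et al., 2011) give the rate $1/\sqrt T$. So do the sampled methods of Yousefian et al. (2018) and Jelassi et al. (2020). Cutting-plane methods with certificates (Nemirovski et al., 2010) converge linearly, but their guarantees are useful only once $T$ exceeds $nd$. We know of no earlier rate for this class that is faster than $1/\sqrt T$ and uniform in $n$.

**Fast rates under smoothness.** Rates close to $1/T$ are known for mirror-prox (Nemirovski, 2004), optimistic learning (Syrgkanis et al., 2015; Farina et al., 2022), and block-coordinate methods (Diakonikolas, 2024). These results assume Lipschitz gradients. We borrow their principle of cancelling prediction errors against the players' movement, with Proposition 1 in place of the Lipschitz assumption.

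**Techniques.** Our method combines continuous exponential weights (Hazan et al., 2007; van der Hoeven et al., 2018) with lower models of the kind used in bundle methods. Proposition 1 is inspired by Korn's inequality, and its last step is a dyadic decomposition as in Bilu and Linial (2006). The lower bounds use zero-chains (Carmon et al., 2020), bilinear chains (Ouyang and Xu, 2021), and round-by-round information bounds (Simchowitz et al., 2018). Theorem 4 adapts the parallel lower bounds of Nemirovski (1994) and Diakonikolas and Guzmán (2020) to the Nash error.

## 3. Solving convex games without smoothness

### 3.1 Games, oracle and error

Player $i\in[n]$ chooses $\theta^i\in\Theta^i\subset\mathbb R^{d_i}$ and has a loss $\ell_i$ defined on $\Theta=\prod_i\Theta^i$.

**Assumption 1 (convex game).** Each $\Theta^i$ is compact, convex and non-empty. Each $\ell_i(\theta^i,\theta^{-i})$ is convex in $\theta^i$ and concave in $\theta^{-i}$, and $\sum_i\ell_i$ is convex.

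**Assumption 2 (scales).** For all $i$, we have $d_i\le d$ and $\operatorname{diam}\Theta^i\le D$. Every function $\ell_i(\cdot,\theta^{-i})$ is $G$-Lipschitz in the Euclidean norm.

**Assumption 3 (oracle).** A query $(i,\theta)$ with $\theta\in\Theta$ returns a subgradient of $\ell_i(\cdot,\theta^{-i})$ at $\theta^i$, of norm at most $G$, plus noise. Given the past, the noise has mean zero and second moment at most $\sigma^2$.

This is the non-smooth setting of Jelassi et al., with scales stated per player. By passing to affine hulls, we assume that each $\Theta^i$ has non-empty interior. A *round* is a set of queries that are all chosen before any of them is answered. We report the functional Nash error divided by $n$:
$$\overline{\mathrm{Err}}(\theta)=\frac1n\sum_{i=1}^n\Big[\ell_i(\theta)-\min_{u\in\Theta^i}\ell_i(u,\theta^{-i})\Big].$$
The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

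The assumptions put no bound on cross-derivatives. For example, let $[x]_h$ be $x$ clipped to $[-h,h]$, and consider
$$\ell_1(x,y)=-\ell_2(x,y)=\tfrac1h[x]_h[y]_h+(|x|-h)_+-(|y|-h)_+ .$$
This is a convex game on $[-1,1]^2$ with $G=1$. Its cross-derivative near the origin is $1/h$.

### 3.2 Extra-gradient with curvature probes

**Using the kinks.** Extra-gradient treats one subgradient as a prediction of the next, and this prediction fails near a kink. However, a kink also shows that the loss lies well above its tangent. A player who records this information can offset the cost of the failed prediction. In Algorithm 1, each player looks for kinks with four extra queries and records them in a log-concave distribution.

For a positive definite matrix $\Sigma$, write $|g|_\Sigma=\sqrt{g^\top\Sigma g}$. Given a horizon $t\ge2$ and a small numerical constant $c_0$, set
$$\bar G=G+\sigma\sqrt t,\quad s=\frac D{\sqrt d},\quad M=\bar Gs,\quad \Lambda=\lceil\log_2t\rceil,\quad\gamma=\frac{c_0}{\Lambda M},\quad r=\frac1{36}.$$
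Let $\mathsf{Query}(i,\theta)$ denote the oracle's answer, projected onto the centered ball of radius $\bar G$.

> **Algorithm 1.** Choose $\theta_0\in\Theta$. Let $\mu^i$ be the distribution on $\Theta^i$ with density proportional to $\exp(-\|u-\theta_0^i\|^2/2s^2)$. Repeat the following steps $t$ times, each for all players in parallel.
>
> 1. *Predict.* Let $\theta^i$ be the mean of $\mu^i$, and $a^i=\mathsf{Query}(i,\theta)$.
> 2. *Extrapolate.* Let $\nu^i\propto e^{-\gamma\langle a^i,\cdot\rangle}\mu^i$, with mean $z^i$ and covariance $\Sigma_i$. Let $b^i=\mathsf{Query}(i,z)$.
> 3. *Probe.* Rescale $\theta^i-z^i$ and $\Sigma_i(a^i-b^i)$ by positive factors to vectors $v_{i1},v_{i2}$ with $|v_{ij}|_{\Sigma_i^{-1}}=r$. A zero vector stays zero. For $v\in\{\pm v_{i1},\pm v_{i2}\}$, let $g^i_v=\mathsf{Query}(i,(z^i+v,z^{-i}))$.
> 4. *Update.* Define
> $$\rho_i=\max_v|g_v^i-b^i|_{\Sigma_i},\qquad\phi^i(u)=\max_v\langle g^i_v-b^i,u-z^i-v\rangle_+,$$
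> $$\psi^i(u)=\langle b^i,u-z^i\rangle+\frac{\rho_i}{2M}\phi^i(u).$$
> Replace $\mu^i$ by $e^{-\gamma\psi^i}\mu^i/Z_i$, where $Z_i$ is the normalizing constant.
>
> Return the average $\hat\theta$ of the $t$ profiles $z$.

**Cost.** An iteration takes three rounds and six queries per player. Each player uses only its own answers and need not know $n$. It must compute means and covariances of explicit $d$-dimensional log-concave densities. As usual in oracle complexity, we do not charge for these computations. For $d=1$, the densities are piecewise Gaussian.

## 4. Rates for convex games

### 4.1 The existing rate

With $nT$ queries, stochastic extra-gradient guarantees (Juditsky et al., 2011)
$$\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\le C\,D\,(G+\sigma)/\sqrt T.\tag{1}$$
Theorem 2 of Jelassi et al. has the same term in $G$. We discuss its noise term in Remark 1.

### 4.2 A faster rate from the structure of the game

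**Theorem 1.** *Let Assumptions 1–3 hold and let $T\ge12$. With $t=\lfloor T/6\rfloor$, Algorithm 1 makes at most $nT$ queries in at most $T$ rounds, and*
$$\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\le C\,D\sqrt d\,\log^2T\,\Big(\frac GT+\frac\sigma{\sqrt T}\Big).$$

With exact subgradients, an error of $\varepsilon GD$ thus costs $\tilde O(n\sqrt d/\varepsilon)$ queries, compared with $O(n/\varepsilon^2)$ from (1). The proof, in §B.2, rests on the following inequality.

Fix $z\in\Theta$ and let $\mathcal I=[n]\times\{1,2\}$. For each $\alpha=(i,j)\in\mathcal I$, fix a vector $v_\alpha$ with $z^i\pm v_\alpha\in\Theta^i$ and $G\|v_\alpha\|\le1$. For $x\in\mathbb R^{\mathcal I}$ with $\|x\|_\infty\le1/2$, define $z(x)\in\Theta$ by
$$z(x)^i=z^i+x_{i1}v_{i1}+x_{i2}v_{i2}.$$
The secant slopes of player $i$ against $z(x)^{-i}$ are
$$S^\pm_\alpha(x)=\pm\big[\ell_i(z^i\pm v_\alpha,z(x)^{-i})-\ell_i(z^i,z(x)^{-i})\big]\in[-1,1].$$
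The player's own curvature at $z$ along $v_\alpha$ is $\kappa_\alpha=S_\alpha^+(0)-S_\alpha^-(0)\in[0,2]$.

**Proposition 1.** *Under Assumptions 1 and 2, for every integer $\Lambda\ge1$ and every $x$ with $\|x\|_\infty\le1/16$,*
$$\|S^+(x)-S^+(0)\|_2^2\le C\Lambda\big(\Lambda\|x\|_2^2+\|\kappa\|_2^2+n4^{-\Lambda}\big).$$

The proof is in §B.1. The coefficient of $\|x\|_2^2$ does not depend on $n$. Moreover, $\kappa$ involves only unilateral deviations from $z$, so the players can estimate it.

### 4.3 Lower bounds

**Definition 1.** A *sampling method with budget $T$* works in rounds. In round $q$, it draws a batch that contains each player with probability at most $p_q$ given the past. The numbers $p_q$ are fixed and satisfy $\sum_qp_q\le T$. The method may query the players in the batch at any number of profiles.

The method is *zero-respecting* if the following holds whenever the $\Theta^i$ are cubes centered at $0$. A coordinate is zero in every query and in the output until it has been non-zero in some answer.

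When started at $0$, full extra-gradient belongs to this class. So does the doubly-stochastic method of Jelassi et al. with random sampling, for any batch size and step sizes, with or without variance reduction. Algorithm 1 also belongs to it. Indeed, under $\mu^i$ and $\nu^i$, the unseen coordinates are symmetric and independent of the seen ones.

**Theorem 2.** *For all integers $d,T\ge1$ and $n\ge2T$, there is a game satisfying Assumptions 1–3 with $\sigma=0$ on which every zero-respecting sampling method with budget $T$ has*
$$\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\ge\frac{GD}{128}\min\Big\{\frac1{\sqrt T},\frac{\sqrt d}T\Big\}.$$

Together with (1) and Theorem 1, this determines the optimal noiseless rate in this class up to a factor $\log^2T$, for every $d$. The next two results allow arbitrary randomized algorithms, with no restriction on query points or on the choice of players.

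**Theorem 3.** *Let $d=1$ and $\sigma>0$, and consider an algorithm that makes at most $nT$ queries.*

*(a) On some game satisfying Assumptions 1–3, it has $\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\ge cD\min\{G,\sigma/\sqrt T\}$.*

*(b) If it uses at most $T$ rounds and $n\ge n_0(T,\sigma/G)$, then on some such game it has $\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\ge cGD/T$.*

Part (a) is the classical statistical bound, included for completeness. Part (b) holds however small the noise is. Thus, for fixed $d$ and $0<\sigma\le G\sqrt T$, both terms of Theorem 1 are optimal among $T$-round algorithms, up to logarithms.

**Theorem 4.** *Let $d=1$, $\sigma=0$ and $n\ge n_0(T)$. Consider an algorithm that makes at most $nT$ queries in at most $T$ rounds. There is a differentiable convex function $f$ such that the game $\ell_1=\dots=\ell_n=f$ satisfies Assumptions 2 and 3, and*
$$\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\ge cGD/\sqrt T.$$

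This game is monotone, and it satisfies all of Assumption 1 except concavity in $\theta^{-i}$. Theorem 1 therefore cannot follow from the usual reduction to a monotone variational inequality.

**Remark 1.** Theorem 2 of Jelassi et al. states (1) with $\sigma$ multiplied by $\sqrt{b/n}$, where $b$ is the batch size. That factor cannot hold as stated. Taking $b=1$, $G=\sigma/\sqrt T$ and $n=T\to\infty$ would contradict Theorem 3(a). Their proof bounds the second moment of a noisy subgradient by $G^2$. Using $G^2+\sigma^2$ instead gives (1).

## 5. Conclusion

In convex games with many players and exact subgradients, the rate $1/\sqrt T$ can be improved once $T$ exceeds the dimension of a single player by a polylogarithmic factor. The rate then becomes $\sqrt d/T$ up to logarithms, and no zero-respecting sampling method does better.

Three questions remain open. We do not know whether the factor $\log^2T$ is needed. We do not know the optimal dependence on $d$ for unrestricted algorithms or in the noise term. Finally, Theorems 3(b) and 4 limit the number of rounds, so they do not cover unrestricted algorithms that make their $nT$ queries one at a time.

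---

Appendix A recalls the standard facts that we use. Appendix B proves the results of §4 in order.

## A. Existing results

### A.1 Log-concave distributions

**(F1)** A density proportional to $\exp(-\|u-u_0\|^2/2-V(u))$ on a convex body, with $V$ convex, has covariance $\Sigma\preceq I$. Its one-dimensional marginals are log-concave (Brascamp and Lieb, 1976).

**(F2)** A real log-concave variable $\xi$ with mean $0$ and variance $1$ satisfies $\mathbb P(|\xi|>u)\le e^{1-u}$ (Lovász and Vempala, 2007).

By (F2), $\mathbb Ee^{|\xi|/2}\le C$ and $\mathbb E\xi^4\le24e<81$. Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^4)^{-1/2}\ge1/9$. With $r=1/36$, it follows that
$$\mathbb E\xi_+\ge2r,\qquad\mathbb E(\xi-r)_+\ge r.\tag{2}$$

Now let a log-concave density on $\Theta^i$ have mean $z^i$ and covariance $\Sigma$. By (2), $\max_{u\in\Theta^i}\langle g,u-z^i\rangle\ge2r|g|_\Sigma$ for all $g$. Comparing support functions shows that $z^i+v\in\Theta^i$ whenever $|v|_{\Sigma^{-1}}\le r$. In particular, the probes of Algorithm 1 are feasible.

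### A.2 Regret and Nash error

Under Assumption 1, the map $\theta\mapsto\sum_i[\ell_i(\theta)-\ell_i(u^i,\theta^{-i})]$ is convex for each $u\in\Theta$. By Jensen's inequality, the average $\hat\theta$ of $z_1,\dots,z_t$ satisfies
$$\overline{\mathrm{Err}}(\hat\theta)\le\frac1{nt}\sum_i\mathrm{Reg}_i,\qquad\mathrm{Reg}_i=\max_{u\in\Theta^i}\sum_{\tau=1}^t\big[\ell_i(z_\tau)-\ell_i(u,z_\tau^{-i})\big].\tag{3}$$

## B. Proofs

### B.1 The secant inequality: proof of Proposition 1

We approximate the slopes by an affine map with matrix $B$. We then bound the approximation error in terms of $x^\top Bx$, and use this to bound $B$ itself. Define
$$H_i(x)=2\ell_i(z)-\ell_i(z^i,z(x)^{-i})-\ell_i(z^i,z(-x)^{-i}),\qquad H=\sum_iH_i.$$
Each $H_i$ is even, and it is non-negative by concavity. Let $\bar S_\alpha=\frac12(S^+_\alpha(0)+S^-_\alpha(0))$.

**Step 1: linearization.** Fix $\alpha=(i,j)$ and let $f(\lambda,x)=\ell_i(z^i+\lambda v_\alpha,z(x)^{-i})$. This function is convex in $\lambda$ and concave in $x$. Let $\eta_\pm$ be a supergradient of $f(\pm1,\cdot)$ at the interior point $x=0$. The quantities
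$$R_\pm(x)=f(\pm1,0)+\langle\eta_\pm,x\rangle-f(\pm1,x),\qquad J(x)=f(1,x)+f(-1,x)-2f(0,x)$$
are non-negative. Expanding the definitions gives
$$\sum_{y\in\{x,-x\}}\big[J(y)+R_+(y)+R_-(y)\big]=2\kappa_\alpha+2H_i(x).$$

Let $B$ be the $\mathcal I\times\mathcal I$ matrix whose row $\alpha$ is $\frac12(\eta_+-\eta_-)$. Then
$$S_\alpha^\pm(x)=\bar S_\alpha+(Bx)_\alpha+\tfrac12\big(R_-(x)-R_+(x)\pm J(x)\big).$$
The last two displays imply
$$|S^\pm_\alpha(x)-\bar S_\alpha-(Bx)_\alpha|\le\kappa_\alpha+H_i(x),\qquad\text{hence}\qquad|(Bx)_\alpha|\le4+H_i(x).\tag{4}$$

**Step 2: convexity of the sum.** Let $Q(x)=x^\top Bx$, and let $|x|$ be the entrywise absolute value of $x$. The point $z(x)^i$ is a convex combination of $z^i$ and the points $z^i+\operatorname{sign}(x_{ij})v_{ij}$, the latter with weights $|x_{ij}|$. Convexity in $\theta^i$ and (4) give
$$\ell_i(z(x))-\ell_i(z^i,z(x)^{-i})\le\sum_{j=1}^2\Big[x_{ij}\big(\bar S_{ij}+(Bx)_{ij}\big)+|x_{ij}|\big(\kappa_{ij}+H_i(x)\big)\Big].$$

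Sum this over $i$, and add the same inequality for $-x$. Since $\sum_i\ell_i$ is convex, the left side is at least $H(x)$. Hence
$$H(x)\le2Q(x)+2\langle|x|,\kappa\rangle+4\|x\|_\infty H(x).$$
For $\|x\|_\infty\le1/16$, this yields
$$0\le H(x)\le4Q(x)+4\langle|x|,\kappa\rangle.\tag{5}$$
If also $\|y\|_\infty\le1/16$, then (4) and (5) give
$$|y^\top Bx|\le4\|y\|_1+2\|y\|_\infty H(x)\le4\|y\|_1+\tfrac12Q(x)+\tfrac12\langle|x|,\kappa\rangle.\tag{6}$$

**Step 3: flat vectors.** Call $x$ *flat* if the absolute values of its non-zero entries are within a factor $2$ of each other. In that case $\|x\|_1\|x\|_\infty\le2\|x\|_2^2$. Define the norm
$$N(x)=\|x\|_2+\|\kappa\|_2\|x\|_\infty.$$
We claim that
$$Q(x)\ge-4N(x)^2\ \text{ for all }x,\qquad Q(x)\le320N(x)^2\ \text{ for flat }x.\tag{7}$$

Both statements are homogeneous, so assume $\|x\|_\infty=1/16$. By (5),
$$Q(x)\ge-\|x\|_2\|\kappa\|_2=-16\|x\|_2\|\kappa\|_2\|x\|_\infty\ge-4N(x)^2.$$
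By (6) with $y=x$ and $\kappa_\alpha\le2$, we have $Q(x)\le10\|x\|_1$. For flat $x$, this is at most $320\|x\|_2^2$, which proves (7).

Next we show that
$$|y^\top Bx|\le1000\,N(x)N(y)\qquad\text{for flat }x,y.\tag{8}$$
We may take $x$ and $y$ non-zero. Rescale them separately so that $N(x)=N(y)=N$ and $\max\{\|x\|_\infty,\|y\|_\infty\}=1/16$.

If $\|y\|_\infty=1/16$, then $\|y\|_1\le32N^2$ and $\|\kappa\|_2\le16N$. So (6) and (7) give
$$|y^\top Bx|\le(128+160+8)N^2=296N^2.$$
Otherwise $\|x\|_\infty=1/16$, and the same argument gives $|x^\top By|\le296N^2$. By (7), $Q(x\pm y)\ge-16N^2$, so
$$|y^\top Bx+x^\top By|\le Q(x)+Q(y)+16N^2\le656N^2.$$
Thus (8) holds in both cases.

**Step 4: general vectors.** For $\|x\|_\infty\le1$ and $m\ge0$, let $x_{(m)}$ keep the entries of $x$ whose absolute value lies in $(2^{-m-1},2^{-m}]$. These vectors are flat and sum to $x$. Apply Cauchy–Schwarz to the levels $m<\Lambda$, and use $\|x_{(m)}\|_2\le\sqrt{2n}\,2^{-m}$ for the others. This gives
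$$\sum_mN(x_{(m)})\le\sqrt\Lambda\|x\|_2+2\sqrt{2n}\,2^{-\Lambda}+2\|\kappa\|_2.$$
Put $K=\|\kappa\|_2^2+n4^{-\Lambda}$. By (8), there is a numerical constant $C_1\ge1$ such that
$$|y^\top Bx|\le C_1\big(\Lambda\|x\|_2^2+\Lambda\|y\|_2^2+K\big)\qquad\text{whenever }\|x\|_\infty,\|y\|_\infty\le1.\tag{9}$$

Now let $\|x\|_\infty\le1/16$ and $w=S^+(x)-S^+(0)$, so that $\|w\|_\infty\le2$. Since $S^+(0)=\bar S+\kappa/2$, inequality (4) gives $|w_\alpha-(Bx)_\alpha|\le\frac32\kappa_\alpha+H_i(x)$. Therefore
$$\|w\|_2^2\le w^\top Bx+\tfrac32\|w\|_2\|\kappa\|_2+4H(x).$$
We bound the three terms in turn.

- By (9) with $y=w/(4C_1\Lambda)$, the first is at most $\frac14\|w\|_2^2+4C_1^2\Lambda(\Lambda\|x\|_2^2+K)$.
- The second is at most $\frac14\|w\|_2^2+\frac94K$.
- By (5) and (9), the third is at most $C(\Lambda\|x\|_2^2+K)$.

Rearranging proves the proposition. ∎

### B.2 Extra-gradient with probes: proof of Theorem 1

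**Normalization.** The algorithm commutes with rescaling. Divide the parameters by $s$ and the losses by $M$. Then
$$\bar G=s=M=1,\qquad G\le1,\qquad D=\sqrt d,\qquad\sigma^2\le1/t,\qquad\gamma=c_0/\Lambda.$$
By (3), it suffices to prove $\mathbb E\sum_i\mathrm{Reg}_i\le Cnd\log^2t$.

Every $\psi^i$ is convex, so (F1) gives $\Sigma_i\preceq I$. Within one iteration, set
$$\beta_i=\gamma|a^i|_{\Sigma_i}\le\gamma,\qquad e_i=|a^i-b^i|_{\Sigma_i}\le2,$$
and note that $\rho_i\le2$. Let $\bar a^i,\bar b^i,\bar g^i_v$ be the true subgradients behind the six projected answers of player $i$. Let $\zeta_i$ be the largest of the six errors in Euclidean norm. Projection does not increase these errors, so $\mathbb E\zeta_i^2\le6/t$.

The constants in the next two lemmas do not depend on $c_0$, provided that it is small enough.

**Lemma 1.** *For each player, $|\theta^i-z^i|_{\Sigma_i^{-1}}\le C\beta_i$, and*
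$$\log Z_i\le-\tfrac14\beta_i^2-\tfrac14\gamma r\rho_i^2+C\gamma^2e_i^2.$$

*Proof.* We drop the player index, except on $e_i$. Expectations are over $z+Y\sim\nu$. For $g\neq0$, the variable $\xi_g=\langle g,Y\rangle/|g|_\Sigma$ satisfies (F2). Set $\xi_0=0$.

Let $A=\mathbb Ee^{\beta\xi_a}$, so that $d\mu/d\nu=e^{\beta\xi_a}/A$. Taylor's formula and (F2) give
$$A=1+\beta^2/2+O(\beta^3),\qquad\mathbb E(e^{\beta\xi_a}-1)^2\le C\beta^2.$$
For small $c_0$, it follows that $\log A\ge\beta^2/4$. For every $g$, Cauchy–Schwarz gives
$$\langle g,\theta-z\rangle=A^{-1}\mathbb E\big[\langle g,Y\rangle(e^{\beta\xi_a}-1)\big]\le C\beta|g|_\Sigma.$$
This is the first claim.

For the second claim, write $Z=A^{-1}\mathbb Ee^U$, where
$$U=\gamma\langle a-b,Y\rangle-\tfrac12\gamma\rho\,\phi(z+Y).$$
Every probe satisfies $|\langle g_v-b,v\rangle|\le r|g_v-b|_\Sigma$. For a probe that attains $\rho$, this gives $\phi(z+Y)\ge\rho(\xi_{g_v-b}-r)_+$. By (2), $\mathbb EU\le-\gamma r\rho^2/2$.

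Let $\Xi=1+\max\{|\xi_{a-b}|,\max_v|\xi_{g_v-b}|\}$. Then $0\le\phi(z+Y)\le\rho\,\Xi$. For $\gamma\le1/16$, we get
$$|U|\le\gamma(e_i+\rho)\Xi\le\Xi/4.$$
By (F2) and a union bound over five variables, $\mathbb E[\Xi^2e^{\Xi/4}]\le C$. Hence
$$\mathbb Ee^U\le1+\mathbb EU+\mathbb E[U^2e^{|U|}]\le1-\tfrac12\gamma r\rho^2+C\gamma^2(e_i^2+\rho^2).$$
Take $c_0$ small enough that $C\gamma\le r/4$, and take logarithms. ∎

**Lemma 2.** *In each iteration,*
$$\sum_ie_i^2\le C\Lambda^2\sum_i\beta_i^2+C\Lambda\sum_i\big(\rho_i^2+\zeta_i^2+t^{-2}\big).$$

*Proof.* We apply Proposition 1 at $z$ with the probe vectors. They are feasible by §A.1 and have Euclidean norm at most $r$. Take
$$x_{i1}=|\theta^i-z^i|_{\Sigma_i^{-1}}/r,\qquad x_{i2}=0.$$
Then $z(x)=\theta$. By Lemma 1, $x_{i1}\le C\beta_i\le1/16$ for small $c_0$.

For $v=v_{ij}$, the subgradient inequality gives
$$\kappa_{ij}\le\langle\bar g^i_v-\bar g^i_{-v},v\rangle\le2r(\rho_i+\zeta_i).$$
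Now take $v=v_{i2}$. The subgradient inequality at $\theta^i$ reads
$$\langle\bar a^i,z^i+v-\theta^i\rangle\le\ell_i(z^i+v,\theta^{-i})-\ell_i(\theta).$$
Since $G\le1$, it implies $\langle\bar a^i,v\rangle\le S^+_{i2}(x)+2\|\theta^i-z^i\|$. We also have $\langle\bar b^i,v\rangle\ge S^-_{i2}(0)=S^+_{i2}(0)-\kappa_{i2}$. Therefore
$$0\le re_i=\langle a^i-b^i,v\rangle\le S^+_{i2}(x)-S^+_{i2}(0)+\kappa_{i2}+C\beta_i+2\zeta_i.$$
Square, sum over $i$, and apply Proposition 1 with $4^{-\Lambda}\le t^{-2}$. ∎

**Summing over players.** Combine the two lemmas and use $\gamma\Lambda=c_0$. This gives
$$\sum_i\log Z_i\le\sum_i\Big[\big(Cc_0^2-\tfrac14\big)\beta_i^2+\gamma\big(Cc_0-\tfrac r4\big)\rho_i^2+\gamma Cc_0(\zeta_i^2+t^{-2})\Big].$$
We now fix $c_0$ small enough that
$$\frac1\gamma\sum_i\log Z_i\le\sum_i\Big(-\frac r8\rho_i^2+\zeta_i^2+t^{-2}\Big).\tag{10}$$

**The function $\psi^i$ is an approximate lower model.** Let $f=\ell_i(\cdot,z^{-i})$, and drop the player index. For each probe $v$ and each feasible $u$, two subgradient inequalities give
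$$f(u)-f(z)\ge\langle\bar b,v\rangle+\langle\bar g_v,u-z-v\rangle=\langle\bar b,u-z\rangle+\langle\bar g_v-\bar b,u-z-v\rangle.$$
We also have $f(u)-f(z)\ge\langle\bar b,u-z\rangle$. Hence
$$f(u)-f(z)\ge\langle\bar b,u-z\rangle+\bar\phi(u),$$
where $\bar\phi\ge0$ is defined like $\phi$ but with true subgradients. Moreover, $\phi\le\bar\phi+2\zeta D$ and $\rho/2\le1$. Using $\rho\zeta D\le r\rho^2/8+2d\zeta^2/r$, we obtain
$$\psi(u)\le f(u)-f(z)+\langle b-\bar b,u-z\rangle+\frac r8\rho^2+\frac{2d}r\zeta^2.\tag{11}$$

**Summing over iterations.** Index the iterations by $\tau$. Let $\mu_1^i$ be the initial distribution, and let $u^*$ attain $\mathrm{Reg}_i$. Consider the set
$$E=u^*+(\Theta^i-u^*)/t\subset\Theta^i.$$
The initial density varies by a factor of at most $e^{d/2}$, so $\mu^i_1(E)\ge t^{-d}e^{-d/2}$. For $u\in E$, the sum $\sum_\tau\ell_i(u,z_\tau^{-i})$ exceeds its value at $u^*$ by at most $D$. Define
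$$W_i=\max_{u\in\Theta^i}\sum_\tau\langle b^i_\tau-\bar b^i_\tau,u-z^i_\tau\rangle.$$

The normalizing constants satisfy $\prod_\tau Z_{i,\tau}=\int\exp(-\gamma\sum_\tau\psi^i_\tau)\,d\mu_1^i$. Restrict this integral to $E$ and apply (11). The result is
$$\mathrm{Reg}_i\le\frac{d(\log t+\frac12)}\gamma+D+W_i+\sum_\tau\Big(\frac{\log Z_{i,\tau}}\gamma+\frac r8\rho_{i,\tau}^2+\frac{2d}r\zeta_{i,\tau}^2\Big).$$
Sum over $i$ and apply (10). The terms in $\rho^2$ cancel. Since $\mathbb E\zeta_{i,\tau}^2\le6/t$, we get
$$\mathbb E\sum_i\mathrm{Reg}_i\le Cnd\log^2t+\sum_i\mathbb EW_i.$$

**The remaining noise term.** If $\sigma=0$, then $W_i=0$. Otherwise, projection moves an answer with noise $\chi$ by at most
$$(\|\chi\|-\sigma\sqrt t)_+\le\|\chi\|^2/(\sigma\sqrt t).$$
Let $\epsilon_\tau=b^i_\tau-\bar b^i_\tau$. Given the past, which determines $z_\tau$, its mean has norm at most $\sigma/\sqrt t$ and its second moment is at most $\sigma^2$. Separating the martingale part gives $\mathbb E\|\sum_\tau\epsilon_\tau\|\le2\sigma\sqrt t$. Consequently,
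$$\mathbb EW_i\le D\,\mathbb E\Big\|\sum_\tau\epsilon_\tau\Big\|+\mathbb E\sum_\tau\langle\epsilon_\tau,\theta_0^i-z^i_\tau\rangle\le3D\sigma\sqrt t\le3\sqrt d.$$

Thus $\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\le Cd\log^2t/t$ in normalized units. Multiplying by the original value $M=(G+\sigma\sqrt t)D/\sqrt d$ proves Theorem 1. ∎

### B.3 Sampling methods: proof of Theorem 2

In the lower bounds we use convenient values of $G$ and $D$. Rescaling the parameters and the losses gives the general case and preserves $\sigma/G$.

**The game.** Let $d'=\min\{d,2T\}$ and $L=\lceil2T/d'\rceil$, so that $L\le\min\{n,4T/d'\}$. Form $\lfloor n/L\rfloor\ge n/(2L)$ separate chains of $L$ players. Any remaining players have zero loss.

In a chain, player $j\in[L]$ chooses $\theta^j\in[-1,1]^{d'}$. Write $x_j$ for its first coordinate and $y_j$ for its last. With the conventions $y_0=1$ and $x_{L+1}=0$, set
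$$\ell_j(\theta)=y_jx_{j+1}-x_jy_{j-1}+x_j-\min_k\theta^j_k.$$
Each loss is convex in $\theta^j$ and affine in $\theta^{-j}$. The losses sum to $-x_1+\sum_j(x_j-\min_k\theta_k^j)$, which is convex.

Let $\mathbf e_k$ denote the coordinate vectors. The oracle returns
$$x_{j+1}\mathbf e_{d'}-y_{j-1}\mathbf e_1+(\mathbf e_1-\mathbf e_{k^*}),$$
where $k^*$ is the smallest index that minimizes $\theta_k^j$. Assumptions 1–3 hold with $G=4$ and $D=2\sqrt{d'}$.

**The error.** If player $j$ deviates to the all-ones vector, its loss becomes $x_{j+1}-y_{j-1}$. These values sum to $\sum_j(x_j-y_j)-x_1-1+y_L$. The deviation gains in the chain therefore add up to at least
$$\sum_j\big(y_j-\min_k\theta_k^j\big)+1-y_L\ge1-y_L.$$

**Progress.** Order the $Ld'$ coordinates of a chain by player, and then by index. Suppose that a query is supported on the first $h$ of them. We check that the answer is supported on the first $h+1$.

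- The term $x_{j+1}\mathbf e_{d'}$ is non-zero only if the next coordinate is non-zero.
- The term $y_{j-1}\mathbf e_1$ is non-zero only if $j=1$ or the previous coordinate is non-zero.
- The term $\mathbf e_1-\mathbf e_{k^*}$ vanishes if $\theta^j=0$. Otherwise, the tie-breaking rule places $k^*$ at position at most $h+1$ in the chain.

The revealed prefix thus grows by at most one per round. It grows only if the owner of coordinate $h+1$ is in the batch. Its expected final length is therefore at most $\sum_qp_q\le T$.

Since $Ld'\ge2T$, Markov's inequality shows that the output has $y_L=0$ with probability at least $1/2$. Summing over the chains gives
$$\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\ge\frac1{4L}\ge\frac{d'}{16T}=\frac{GD\sqrt{d'}}{128\,T}.\qquad∎$$

### B.4 Arbitrary algorithms: proof of Theorem 3

Take $\Theta^i=[-1,1]$, noise $\mathcal N(0,\sigma^2)$, and independent uniform signs $h_i$. It suffices to bound the error on average over the signs.

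**(a)** Let $\ell_i=\epsilon h_i\theta^i$ with $\epsilon=\min\{G,\sigma/(2\sqrt T)\}$. Then
$$\overline{\mathrm{Err}}(\hat\theta)=\frac\epsilon n\sum_i(1+h_i\hat\theta^i).$$
Let $k_i$ be the number of queries to player $i$. The Kullback–Leibler divergence between the transcript laws under $h$ and under $h$ with $h_i$ flipped is $2\epsilon^2\mathbb E[k_i\mid h]/\sigma^2$. By Pinsker's and Jensen's inequalities,
$$|\mathbb E\,h_i\hat\theta^i|\le\epsilon\sqrt{\mathbb Ek_i}/\sigma.$$
Since $\sum_ik_i\le nT$, these bounds average to at most $1/2$. The expected error is at least $\epsilon/2$.

**(b) The game.** Let $L=T+1\le n$. Form disjoint groups $I_1,\dots,I_L$ of size $m=\lfloor n/L\rfloor\ge n/(2L)$. Any remaining players have zero loss. Define
$$s_l(\theta)=\frac1m\sum_{i\in I_l}h_i\theta^i,\qquad s_0=1,\qquad s_{L+1}=0,$$
$$\ell_i(\theta)=h_i\theta^i(s_{l+1}-s_{l-1})\qquad\text{for }i\in I_l.$$
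Each loss is affine in $\theta^i$ and in $\theta^{-i}$, and the losses sum to $-ms_1$. This is a convex game with $G=D=2$. The deviations $\theta^i\to h_i$ show that
$$n\,\overline{\mathrm{Err}}(\theta)\ge-ms_1-m\sum_{l=1}^L(s_{l+1}-s_{l-1})=m\big(1-s_L(\theta)\big).\tag{12}$$

**A reference oracle.** Consider the oracle that, in round $q$, replaces $s_l$ by $0$ for every $l\ge q$ before adding noise. Its answers in round $q$ involve only the signs of groups $1,\dots,q$.

Let $\Delta_q$ be the divergence of the true law from the reference law. Both laws are those of the signs, the algorithm's random seed, and the first $q$ rounds. Thus $\Delta_0=0$.

Let $\theta$ be any profile chosen after $q-1$ rounds, and let $q\le l\le L$. Under the reference law, $\theta$ is independent of the signs in $I_l$. Hence $s_l(\theta)$ is sub-Gaussian with variance proxy $1/m$, and $\exp(ms_l(\theta)^2/4)$ has mean at most $\sqrt2$. The Donsker–Varadhan inequality then gives, under the true law,
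$$\mathbb E\,s_l(\theta)^2\le4(\Delta_{q-1}+1)/m.\tag{13}$$

**Growth of information.** For a query $\theta$ in round $q$, the squared difference between the two oracles' means is at most $2\sum_{l=q}^Ls_l(\theta)^2$. There are at most $nT$ such queries. The chain rule and (13) give
$$\Delta_q-\Delta_{q-1}\le\frac{nTL}{\sigma^2}\cdot\frac{4(\Delta_{q-1}+1)}m\le\frac{8L^3}{\sigma^2}(\Delta_{q-1}+1).$$
Hence $\Delta_T+1\le(1+8L^3/\sigma^2)^T$, which does not depend on $n$.

Apply (13) to the output, with $q=l=L$. For $n$ large enough, it gives $\mathbb E\,s_L(\hat\theta)^2\le1/4$. By (12),
$$\mathbb E\,\overline{\mathrm{Err}}(\hat\theta)\ge\frac m{2n}\ge\frac1{8T}.\qquad∎$$

### B.5 Monotone games: proof of Theorem 4

**The game.** Fix $T$, and let $L=T+1$ and $\omega=n^{2/3}$. Draw $h_1,\dots,h_L$ independently and uniformly from $\{\pm1\}^n$. Let $\triangle^L$ be the probability simplex. On $[-1,1]^n$, define
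$$A_l(\theta)=\langle h_l,\theta\rangle-4l\omega,\qquad f(\theta)=\max_{\pi\in\triangle^L}\Big\{\sum_l\pi_lA_l(\theta)-\frac\omega2\|\pi\|_2^2\Big\}.$$
The function $f$ is convex and differentiable. The maximizer $\pi$ is the Euclidean projection of $A(\theta)/\omega$ onto $\triangle^L$, and $\nabla f=\sum_l\pi_lh_l$. It follows that:

- $|\partial_if|\le1$, so we may take $G=1$ and $D=2$;
- $\partial_if$ is $(L/\omega)$-Lipschitz in $\theta^i$;
- $\pi_l=0$ whenever $A_l\le\max_kA_k-\omega$.

By the second property and convexity, all $\theta,u\in[-1,1]^n$ satisfy
$$n\,\overline{\mathrm{Err}}(\theta)\ge\langle\nabla f(\theta),\theta-u\rangle-\frac{2nL}\omega\ge f(\theta)-f(u)-\frac{2nL}\omega.\tag{14}$$

**The value at the output.** Run the algorithm against the oracle that, in round $q$, uses only $A_1,\dots,A_q$. The queries of round $q$ are then independent of $h_q,\dots,h_L$, and the output is independent of $h_L$.

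By Hoeffding's inequality, each corresponding inner product exceeds $\omega$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. There are at most $nTL+1$ of them. With probability $1-o(1)$ as $n\to\infty$, none exceeds $\omega$.

On this event, every query of round $q$ has $A_l\le A_q-2\omega$ for all $l>q$. By the third property and induction on $q$, the run coincides with the run against the true oracle. Moreover,
$$f(\hat\theta)\ge A_L(\hat\theta)-\omega/2\ge-(4L+2)\omega=-o(n).$$

**A much better point.** Let $u^i=-\operatorname{sign}(\sum_lh_{l,i})$. By symmetry and Khintchine's inequality,
$$\mathbb E\,h_{l,i}u^i=-\frac1L\,\mathbb E\Big|\sum_kh_{k,i}\Big|\le-\frac1{\sqrt{3L}}.$$
The terms $h_{l,i}u^i$ are independent across $i$. By Hoeffding's inequality, with probability $1-o(1)$ we have $\langle h_l,u\rangle\le-n/\sqrt{3L}+\omega$ for all $l$. In that case $f(u)\le-n/\sqrt{3L}$.

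By (14), with probability $1-o(1)$,
$$\overline{\mathrm{Err}}(\hat\theta)\ge\frac1{\sqrt{3L}}-o(1).$$
The error is always non-negative. For $n$ large enough, some choice of $h_1,\dots,h_L$ therefore gives expected error at least $c/\sqrt T$. ∎
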